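# Optimal Resilience Forces Overfitting in Decentralized Learning Under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-resilient learning algorithms are usually ranked by their optimization errors, and several are optimal by this criterion. We show that the criterion conflicts with generalization. For strongly convex and convex losses with bounded heterogeneity, we determine the tradeoff over all algorithms, up to absolute constants. Let $\delta$ be the Byzantine fraction. For normalized smooth convex losses, the least optimization error has order $\delta^{1/2}$. Every algorithm attaining it has a worst-case generalization error of constant order, however small $\delta$ is and however many samples are available. The least excess population risk has order $\delta^{2/5}$. For strongly convex losses with condition number $\kappa$, the least optimization error has order $\delta$, whereas the least excess risk has order $\min\{\sqrt\kappa\,\delta,\delta^{2/3}\}$. The lower bounds hold in dimension linear in the local sample size, against Byzantine agents that see the other datasets and merely poison their own. A peer-to-peer algorithm attains the entire tradeoff.

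## I. Introduction

In decentralized learning, agents train a model on their local datasets by exchanging messages with their neighbors. Some agents may be Byzantine and send arbitrary messages [2]. The usual defense replaces averaging with a robust aggregation rule [3].

The optimization side of this problem is well understood. Suppose that a fraction $\delta$ of the agents is Byzantine, the gradient heterogeneity is $\zeta^2$, and the loss is $\mu$-strongly convex. Then the least achievable optimization error has order $\delta\zeta^2/\mu$, and algorithms that reach this floor are regarded as optimal [4]–[6].

Ye and Ling [1] initiated the study of the generalization error of Byzantine-resilient decentralized learning. Their upper bounds contain terms that persist as the sample size grows. Upper bounds cannot tell whether such terms come from the analysis, the algorithm or the problem. Ye and Ling also leave open how the two errors interact and how to minimize them jointly [1, Remark 3].

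We answer both questions. To optimize accurately, an algorithm must give small groups of agents a large influence on the model. Byzantine agents can spend that influence in a direction where the training loss is nearly flat and the population loss is steep. Beyond a certain accuracy, therefore, improving the optimization guarantee necessarily worsens the guarantee on unseen data.

### A. Contributions

- **Optimal Optimization Forces Overfitting:** For convex losses, every algorithm within a constant factor of the optimization floor has a generalization error that vanishes neither with the sample size nor with $\delta$. The same holds for gradient norms with non-convex losses.
- **Tight Tradeoff and Minimax Risk:** For strongly convex and convex losses, we determine the least excess risk compatible with each optimization guarantee. This also gives the dimension-free minimax excess risk, which can be polynomially larger than the optimization floor.
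- **A Matching Algorithm:** A peer-to-peer method with an adjustable limit on each agent's influence attains every point of the tradeoff.

### B. Related Works

**Byzantine-Resilience.** The optimization floor is established and attained in [4]–[6]. It carries over to the population risk when every step uses fresh samples [12]. For fixed datasets, the population guarantees in [10], [11] need the sample size to be large relative to the dimension. Our algorithm combines the sign-based coupling of [13], [14] with classical Lipschitz envelopes [16], in the spirit of Huber's estimator [15].

**Generalization Error.** The bounds of [1] are refined for heterogeneous data in [7]. The closest lower bounds are those of Boudou et al. [8], [9]. They bound the uniform stability of robust gradient descent with a particular aggregation rule, and relate it to the generalization error on an instance with one sample per agent. Our lower bounds concern the generalization error itself, for every algorithm and every sample size.

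We borrow three ideas for the lower bound. Directions that no training sample penalizes come from [17], [18]. The correlation between an accurate output and individual inputs is a form of the fingerprinting lemma [19], which is applied to memorization in convex learning in [20]. Placing the signal on a small fraction of large inputs is familiar from private mean estimation [21]. The upper bound uses the replace-one argument of [17], [22].

### C. Paper Organization

Section II states the problem and Section III gives the algorithm. Section IV introduces the assumptions and the main tool. Section V presents the results, and Section VI concludes. The appendices contain all proofs.

## II. Problem Statement

There are $N$ agents on a known undirected graph. An unknown set $\mathcal B$ of at most $b$ agents is Byzantine, where $b\ge1$, and $\delta:=b/N$. The remaining agents form $\mathcal R$, with $R:=|\mathcal R|$. Independently of the others, each $n\in\mathcal R$ draws a dataset $\mathcal S_n$ of $Z$ i.i.d. samples from a distribution $\mathcal D_n$ on a set $\Xi_n$. The empirical and population risks are

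$$F_{\mathcal S_n}(x)=\frac1Z\sum_{\xi\in\mathcal S_n}f(x;\xi),\qquad F_{\mathcal S}=\frac1R\sum_{n\in\mathcal R}F_{\mathcal S_n},\qquad F=\mathbb E F_{\mathcal S},$$

with $x\in\mathbb R^d$. The Byzantine agents are omniscient: they know the distributions, the datasets and all messages.

An *instance* specifies $d$, $f$, $\mathcal B$, the distributions and the attack. An *algorithm* $\mathcal L$ is any randomized synchronous protocol in which each $n\in\mathcal R$ outputs a model $\hat x_n$ after finitely many rounds. It may know $f$ and all numerical parameters, and its computation and communication are unrestricted. Define

$$\begin{aligned}
\mathrm{opt}_n&=\mathbb E[F_{\mathcal S}(\hat x_n)-\min F_{\mathcal S}]&&\text{(optimization error)},\\
\mathrm{gen}_n&=\mathbb E[F(\hat x_n)-F_{\mathcal S}(\hat x_n)]&&\text{(generalization error)},\\
\mathrm{exc}_n&=\mathbb E[F(\hat x_n)-\min F]&&\text{(excess risk)}.
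\end{aligned}$$

They satisfy

$$\mathrm{gen}_n=\mathrm{exc}_n-\mathrm{opt}_n+\beta,\qquad \beta:=\min F-\mathbb E\min F_{\mathcal S}\ge0.\tag{1}$$

We evaluate the models that the agents hold, whereas [1] evaluates their average. The two agree at consensus.

For a class of instances, let $\mathrm{Opt}(\mathcal L)$, $\mathrm{Gen}(\mathcal L)$ and $\mathrm{Exc}(\mathcal L)$ be the suprema of these errors over the class and over $n\in\mathcal R$. Our goal is to determine the tradeoff function

$$T(\varepsilon):=\inf\{\mathrm{Exc}(\mathcal L):\ \mathrm{Opt}(\mathcal L)\le\varepsilon\}.$$

In particular, $T(\infty)$ is the minimax excess risk. Below, $c,C,\delta_0$ denote positive absolute constants, and $\asymp$ and $\lesssim$ hide only absolute constants.

## III. Byzantine-Resilient Learning with Bounded Influence

Given a threshold $\tau>0$, agent $n$ replaces its empirical risk with the Lipschitz envelope

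$$\psi_n(x):=\min_y\{F_{\mathcal S_n}(y)+\tau\|x-y\|\}.\tag{2}$$

Its gradient is $\nabla F_{\mathcal S_n}(y)$ at the minimizing $y$, so it can be computed locally. Like clipping, the envelope limits gradient norms to $\tau$. It also preserves convexity, which the generalization analysis needs.

Write $\mathrm{sgn}(x)=x/\|x\|$, with $\mathrm{sgn}(0)=0$. We state the algorithm for the complete graph.

> **Algorithm 1** (run by each $n\in\mathcal R$)
>
> **Input:** threshold $\tau$; $x_n^0=0$; $t=\delta/(2L)$, where $L$ is the smoothness constant; window length $Q=\lceil100N/\delta\rceil$; step size $\alpha=t/Q$.
>
> For $k=0,1,2,\dots$:
> 1. Send $x_n^k$ to every $m\ne n$ and receive $x_{m,n}^k$.
> 2. Update $x_n^{k+1}=x_n^k-\alpha\Big(\nabla\psi_n(x_n^k)+\frac{16\tau}{N}\sum_{m\ne n}\mathrm{sgn}(x_n^k-x_{m,n}^k)\Big)$.
>
> **Output:** $\hat x_n=x_n^k$ for the first multiple $k$ of $Q$ such that $\|x_n^k-x_n^{k+Q}\|\le60\delta\tau t$. The agent keeps running the updates so that the others can finish.

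## IV. Preliminaries

### A. Assumptions

**Assumption 1 (Network connectivity).** The graph is $(2b+1)$-vertex-connected, and $\delta\le\delta_0$.

Such a graph simulates the complete graph: each message travels along $2b+1$ internally disjoint paths, and the receiver takes the majority [23]. Connectivity is used only in the upper bounds.

**Assumption 2 (Smoothness).** Every $f(\cdot;\xi)$ is $L$-smooth, and $F$ is finite with $\nabla F=\mathbb E\nabla F_{\mathcal S}$.

**Assumption 3 (Bounded heterogeneity).** For every $x$ and all datasets $\mathcal S_n\in\Xi_n^Z$,

$$\frac1R\sum_{n\in\mathcal R}\|\nabla F_{\mathcal S_n}(x)-\nabla F_{\mathcal S}(x)\|^2\le\zeta^2 .$$

This is the condition under which the optimization floor is studied [4], [5], imposed on every possible dataset. Compare [7, Assumption 4].

### B. A Fingerprinting Identity

Stability bounds the generalization error only from above. For lower bounds we use the following version of the fingerprinting lemma [19].

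**Lemma 1.** Let $u_0,\dots,u_K$ be independent and uniform on $\mathcal Q:=[-d^{-1/2},d^{-1/2}]^d$. Put $y_i=d^{-1/2}\,\mathrm{sign}(u_i-u_0)$, coordinatewise, and $Y=\sum_{i=1}^Ky_i$. Then

$$\mathbb E\Big[\sum_{i=1}^Ku_i\,\Big|\,y_1,\dots,y_K\Big]=\frac{Y}{K+2},\qquad \mathbb E\|Y\|^2=\frac{K(K+2)}3 .$$

Thus any estimate of $Y$ computed from the $y_i$ is correlated with the hidden vectors $u_i$.

## V. Generalization Error Analysis

All results hold for every $Z\ge1$.

### A. Generalization Error with Strongly Convex Loss

**Theorem 1.** Consider all instances with $\mu$-strongly convex losses that satisfy Assumptions 1–3, where $\kappa:=L/\mu\ge2$. Let

$$g(e)=\min\Big\{\frac{\kappa\delta^2}{e},\ \frac{\delta}{\sqrt e}\Big\},\qquad e_*=\min\{\sqrt\kappa\,\delta,\ \delta^{2/3}\}.$$

Every algorithm has $\mathrm{Opt}\ge\delta\zeta^2/(8\mu)$. For every $e\in[C\delta,\infty]$,

$$T\Big(e\,\frac{\zeta^2}{\mu}\Big)\asymp\max\{g(e),e_*\}\,\frac{\zeta^2}{\mu}.\tag{3}$$

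For $C\delta\le e\le ce_*$, the least value of $\mathrm{Gen}$ subject to $\mathrm{Opt}\le e\zeta^2/\mu$ also has order $g(e)\zeta^2/\mu$. Algorithm 1 attains these bounds.

The bound on $\mathrm{Opt}$ is the known floor [4]. In units of $\zeta^2/\mu$, every algorithm at this floor has an excess risk of order at least $\min\{\kappa\delta,\sqrt\delta\}$. When $\kappa\le\delta^{-1/2}$, this is $\kappa$ times the floor and $\sqrt\kappa$ times the minimax excess risk $e_*$.

### B. Generalization Error with Convex Loss

**Theorem 2.** Consider all instances with convex losses that satisfy Assumptions 1–3 and in which $F$ and every $F_{\mathcal S}$ have a minimizer of norm at most $D$. Suppose that $\kappa:=LD/\zeta\ge1$. Let

$$g(e)=\min\Big\{\frac{\kappa\delta^2}{e^4},\ \frac{\delta}{e^2}\Big\},\qquad e_*=\min\{\kappa^{1/5}\delta^{2/5},\ \delta^{1/3}\}.$$

Every algorithm has $\mathrm{Opt}\ge\sqrt\delta\,\zeta D/8$. For every $e\in[C\sqrt\delta,\infty]$,

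$$T(e\,\zeta D)\asymp\max\{g(e),e_*\}\,\zeta D.\tag{4}$$

For $C\sqrt\delta\le e\le ce_*$, the least value of $\mathrm{Gen}$ subject to $\mathrm{Opt}\le e\zeta D$ also has order $g(e)\zeta D$. Algorithm 1, applied to a regularized loss, attains these bounds.

Fix $\Lambda\ge1$ and take $e=\Lambda\sqrt\delta$. Then $g(e)\ge\Lambda^{-4}$, so for all sufficiently small $\delta$,

$$\mathrm{Opt}(\mathcal L)\le\Lambda\sqrt\delta\,\zeta D\quad\Longrightarrow\quad\mathrm{Gen}(\mathcal L)\ge c\Lambda^{-4}\zeta D .$$

The right-hand side does not depend on $\delta$, $N$ or $Z$. For $b=1$, a single Byzantine agent among arbitrarily many is enough. When $LD\asymp\zeta$, an optimization-optimal algorithm has a worst-case excess risk of no better order than the algorithm that always outputs $0$.

### C. Generalization Error with Non-Convex Loss

For non-convex losses, the optimal training guarantee is a squared gradient norm of order $\delta\zeta^2$ [4], [5].

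**Theorem 3.** Consider all instances that satisfy Assumptions 2–3 and $F_{\mathcal S}(0)-\inf F_{\mathcal S}\le\Delta$ for all $\mathcal S$, where $L\Delta\ge\zeta^2$. Let $\Lambda\ge1$ and $\Lambda^3\delta\le10^{-4}$. If an algorithm guarantees $\mathbb E\|\nabla F_{\mathcal S}(\hat x_n)\|^2\le\Lambda\delta\zeta^2$ for every instance and every $n\in\mathcal R$, then

$$c\Lambda^{-2}\zeta^2\le\sup\mathbb E\|\nabla F(\hat x_n)\|^2\le20\zeta^2 ,$$

where the supremum is over the instances and $n\in\mathcal R$.

### D. New Features

Table I summarizes the results.

**Table I.** Orders of the best worst-case errors. The last row refers to squared gradient norms.

| loss | unit | optimization floor | population error at that floor | least population error |
|---|---|---|---|---|
| strongly convex | $\zeta^2/\mu$ | $\delta$ | $\min\{\kappa\delta,\delta^{1/2}\}$ | $\min\{\kappa^{1/2}\delta,\delta^{2/3}\}$ |
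| convex | $\zeta D$ | $\delta^{1/2}$ | $1$ | $\min\{\kappa^{1/5}\delta^{2/5},\delta^{1/3}\}$ |
| non-convex | $\zeta^2$ | $\delta$ | $1$ | not determined here |

- **Accuracy Creates Influence:** To reach gradient accuracy $\gamma$, an algorithm must respond to a fraction $\gamma^2/\zeta^2$ of agents with gradients of size $\zeta^2/\gamma$. A group of $b$ such agents then moves the model by about $\delta\zeta^2/(\mu\gamma)$. This distance grows as $\gamma$ shrinks.
- **Smoothness Dependence:** The optimization floors do not involve $L$. The minimax excess risks do, because $L$ limits the population curvature that the training samples can miss.
- **Poisoning Suffices:** In the lower bounds, the Byzantine agents follow the protocol on fabricated data. Neither a denser topology nor a trusted server can help.

**Remark 1.** The lower bounds on excess risk and generalization error hold in every dimension $d\ge72NZ/\delta^2$. At the optimization floor, $d=O(NZ)$ suffices, so the model needs only proportionally more parameters than there are samples. The upper bounds hold in every dimension.

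**Remark 2.** The results concern worst-case expected errors, and the attack uses knowledge of the distributions and the non-Byzantine datasets. We have not optimized the constants or the number of rounds, and we assume that (2) is solved exactly.

## VI. Conclusions

In high dimension, the optimization and generalization errors of Byzantine-resilient learning cannot in general be minimized together. We have determined their tradeoff for strongly convex and convex losses. Whenever $e_*$ is well above the optimization floor, the best guarantee on unseen data requires limiting the agents' influence and accepting a training error above that floor.

## Appendix A. Proof of Theorem 1

For a target optimization error $\varepsilon$, define

$$r:=\frac{\delta\zeta^2}{\sqrt{\mu^3\varepsilon}},\qquad\Gamma(r):=\min\{Lr^2,\zeta r\}.$$

In both bounds, $r$ is the scale of the displacement controlled by the Byzantine agents, and $\Gamma(r)$ is its cost.

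### A. Lower Bound

**Proposition 1.** Let $L\ge2\mu$ and $\delta\zeta^2/\mu\le\varepsilon\le10^{-4}\zeta^2/\mu$. Put $K=\lceil4800\mu\varepsilon/(\delta\zeta^2)\rceil$ and let $d\ge288K^2NZ$. There is a family of instances in $\mathbb R^d$, with $\mu$-strongly convex losses satisfying Assumptions 2–3 and with agent $N$ non-Byzantine, that has the following properties.

1. The minimizers of $F$ and of every $F_{\mathcal S}$ have norm at most $35\sqrt{\varepsilon/\mu}$, and $F_{\mathcal S}(0)-\min F_{\mathcal S}\le613\varepsilon$.
2. If an algorithm has $\min\{\mathrm{opt}_N,\mathrm{exc}_N\}\le\varepsilon$ on every attack-free instance of the family, then $\mathrm{exc}_N\ge c\,\Gamma(r)$ on some instance of the family.

*Proof.* Set $s=\frac{\zeta}{2\mu}\sqrt{\delta/K}$ and $\theta=s/12$. Since $K\le4801\mu\varepsilon/(\delta\zeta^2)$,

$$K\delta\le\tfrac12,\qquad s\ge\frac r{140},\qquad 1200\,\frac\varepsilon\mu\le s^2K^2\le1225\,\frac\varepsilon\mu.\tag{5}$$

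**Step 1: The loss.** For $\rho\ge0$, let

$$\varphi(\rho)=\min_{\rho'}\Big\{\frac\zeta2|\rho'|+\frac{L-\mu}2(\rho-\rho')^2\Big\}.$$

This Huber function is convex and nondecreasing. Moreover, $\varphi(\rho)/\rho^2$ is nonincreasing and $\Gamma(\rho)/4\le\varphi(\rho)\le\zeta\rho/2$.

A sample is $\xi=(a,V)$, where $a\in\mathbb R^d$ and $V$ is a finite subset of the unit ball. Define

$$\mathcal C_V=\{x:\langle v,x\rangle\le\theta\ \ \forall v\in V\},\qquad p_V(x)=\varphi(\mathrm{dist}(x,\mathcal C_V)),$$

$$f(x;\xi)=\frac\mu2\|x\|^2-\langle a,x\rangle+p_V(x).$$

The function $p_V$ is a Moreau envelope of $\frac\zeta2\mathrm{dist}(\cdot,\mathcal C_V)$. It is therefore convex, $(L-\mu)$-smooth and $\frac\zeta2$-Lipschitz, so $f$ is $\mu$-strongly convex and $L$-smooth. Also,

$$0\le p_V(x)\le\varphi(\|x\|),\qquad p_V(x)\ge\varphi\big((\langle v,x\rangle-\theta)_+\big)\quad\text{for }v\in V.\tag{6}$$

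**Step 2: Two random instances.** Fix $K$ disjoint groups of $b$ agents, none containing agent $N$. This is possible by (5). Draw a codebook $v_1,\dots,v_J$ of $J=2^{NZ}$ independent uniform points of $\mathcal Q$. A *random set* contains each codeword independently with probability $1/2$.

Given $u_0,\dots,u_K$, define $y_i$ and $Y$ as in Lemma 1, so that $\|y_i\|\le1$. Put $a_n=\mu sy_i/\delta$ if $n$ belongs to group $i$, and $a_n=0$ if it belongs to no group. Each sample of agent $n$ is $(a_n,V)$, with a fresh random set $V$.

- *Attack-free instance.* Take $\mathcal B=\emptyset$. Draw $u_0,\dots,u_K$ uniformly from $\mathcal Q$, independently of each other and of the codebook.
- *Attacked instance.* Choose $\iota$ uniformly from $\{1,\dots,K\}$ and let $\mathcal B$ be group $\iota$. Draw $u_i$ for $i\ne\iota$ as above. This fixes the non-Byzantine distributions.

The attack is as follows. The Byzantine agents draw their $bZ$ random sets and inspect those of the other agents. Let $\mathcal E$ be the event that some codeword lies in none of these $NZ$ sets. On $\mathcal E$, they take $u_\iota$ to be the first such codeword. Otherwise they draw $u_\iota$ afresh. They then form their samples by the rule above and follow the protocol. Note that

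$$\mathbb P(\mathcal E)=1-(1-1/J)^J>0.6.$$

The family consists of all realizations of these two random instances. In each of them, at most a fraction $K\delta$ of $\mathcal R$ has $a_n\ne0$, and $\|a_n\|\le\zeta/(2\sqrt{K\delta})$. The root mean square of $\|\nabla F_{\mathcal S_n}(x)-\mu x\|$ over $\mathcal R$ is thus at most $\zeta/2+\zeta/2$. This implies Assumption 3.

Let $z=\frac1{\mu R}\sum_{n\in\mathcal R}a_n$. It equals $sY$ without attack, and $\frac{s}{1-\delta}(Y-y_\iota)$ under attack. In both cases, $\|z\|\le sK$ and $z$ is independent of the codebook. Each $\Phi\in\{F,F_{\mathcal S}\}$ has the form

$$\Phi(x)=\frac\mu2\|x-z\|^2-\frac\mu2\|z\|^2+p_\Phi(x),\tag{7}$$

where $p_\Phi$ is an average of functions $p_V$. The minimizer of $\Phi$ is the image of $z$ under a proximal map that fixes $0$, so its norm is at most $\|z\|$. Also $\Phi(0)-\min\Phi\le\mu\|z\|^2/2$. With (5), this proves the first claim.

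**Step 3: The penalty at $z$ is negligible.** Let $\bar p=\max_Vp_V(z)$, where $V$ ranges over the subsets of the codebook. We have $\bar p\le\varphi(sK)$, and $\bar p=0$ unless $\langle v_j,z\rangle>\theta$ for some $j$. By Hoeffding's inequality and a union bound, this event has probability at most

$$2^{NZ}\exp\Big(-\frac{d}{288K^2}\Big)\le\exp(-0.3N)\le\frac1{576N^2},$$

where we used $N\ge1/\delta\ge10^4$. Moreover, $\varphi(sK)\le\zeta^2/\mu\le N\varepsilon$ and $\varphi(sK)\le144K^2\varphi(\theta)\le144N^2\varphi(\theta)$. In both random instances, therefore,

$$\mathbb E\bar p\le\min\{\varepsilon,\ \varphi(\theta)/4\}.\tag{8}$$

**Step 4: The output is close to $sY$.** Write $\hat x=\hat x_N$. By (7),

$$\Phi(\hat x)-\min\Phi\ge\Phi(\hat x)-\Phi(z)\ge\frac\mu2\|\hat x-z\|^2+p_\Phi(\hat x)-\bar p.\tag{9}$$

On each attack-free instance, apply (9) to a $\Phi$ whose expected error is at most $\varepsilon$. Averaging over these instances and using (8), (5) and Lemma 1 gives

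$$\mathbb E\|\hat x-sY\|^2\le\frac{4\varepsilon}\mu\le\frac{s^2K^2}{300}\le\frac{s^2}{100}\,\mathbb E\|Y\|^2.\tag{10}$$

Now consider the attacked instance. Let $W$ collect the membership indicators of the $NZ$ sets, the values of the codewords appearing in them, and the random coins of the protocol. The law of $W$ does not depend on $\iota$, and $\mathcal E$ is determined by $W$.

Conditionally on $(W,\iota)$, the unused codewords are still independent and uniform. Hence so are $u_0,\dots,u_K$. It follows that $\iota$, $W$ and $(u_0,\dots,u_K)$ are mutually independent, and that $(W,y_1,\dots,y_K)$ has the same law as without attack. All agents follow the protocol, so $\hat x$ is the same function of $(W,y_1,\dots,y_K)$ in both cases. Thus (10) also holds under attack.

**Step 5: The output leans toward the unused codeword.** By this independence and Lemma 1,

$$\mathbb E[\mathbf 1_{\mathcal E}\langle\hat x,u_\iota\rangle]=\frac1K\,\mathbb E\Big[\mathbf 1_{\mathcal E}\Big\langle\hat x,\sum_{i=1}^Ku_i\Big\rangle\Big]=\frac{\mathbb E[\mathbf 1_{\mathcal E}\langle\hat x,Y\rangle]}{K(K+2)}.$$

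Write $\hat x=sY+(\hat x-sY)$. By Cauchy–Schwarz and (10), the last numerator is at least $(0.6-0.1)\,s\,\mathbb E\|Y\|^2$. Therefore

$$\mathbb E[\mathbf 1_{\mathcal E}\langle\hat x,u_\iota\rangle]\ge s/6=2\theta.$$

On $\mathcal E$, the vector $u_\iota$ is a codeword, so a test sample contains it with probability $1/2$. By (6) and Jensen's inequality,

$$\mathbb E\,p_F(\hat x)\ge\tfrac12\,\mathbb E\,\varphi\big((\mathbf 1_{\mathcal E}\langle\hat x,u_\iota\rangle-\theta)_+\big)\ge\tfrac12\varphi(\theta).$$

By (8) and (9), the average of $\mathrm{exc}_N$ over the attacked instances is at least $\varphi(\theta)/4\ge\Gamma(r/1680)/16$. Some instance attains this bound. ∎

### B. Upper Bound

**Proposition 2.** Let the losses be $\mu$-strongly convex, let Assumptions 1–3 hold, and let $2560\,\delta\zeta^2/\mu\le\varepsilon\le\zeta^2/\mu$. With $\tau=16\zeta^2/\sqrt{\mu\varepsilon}$, Algorithm 1 satisfies, under every attack and for every $n\in\mathcal R$,

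$$F_{\mathcal S}(\hat x_n)-\min F_{\mathcal S}\le\varepsilon/2,\qquad\mathrm{exc}_n\le\varepsilon+3\,\Gamma(2560\,r).$$

*Proof.* We use Lemmas 2–4 of Appendix D, noting that $\tau\ge16\zeta$ and $\delta\le1/2560$. Let $\Psi_{\mathcal S}=\frac1R\sum_{n\in\mathcal R}\psi_n$ and let $x^\circ$ be its minimizer. This point does not depend on the attack.

**Step 1: Optimization error and displacement.** Lemma 4 gives $\|\nabla\Psi_{\mathcal S}(\hat x_n)\|\le80\delta\tau\le\tau/4$. By Lemma 3,

$$\|\nabla F_{\mathcal S}(x^\circ)\|\le\frac{8\zeta^2}\tau=\frac{\sqrt{\mu\varepsilon}}2,\qquad\|\nabla F_{\mathcal S}(\hat x_n)\|\le\frac{8\zeta^2}\tau+80\delta\tau\le\sqrt{\mu\varepsilon}.$$

By strong convexity, $x^\circ$ and $\hat x_n$ have optimization errors at most $\varepsilon/8$ and $\varepsilon/2$, respectively. Lemma 3 also gives

$$\|\hat x_n-x^\circ\|\le\ell:=160\delta\tau/\mu=2560\,r.\tag{11}$$

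**Step 2: The point $x^\circ$ generalizes.** Let $\mathcal S'$ be an independent copy of $\mathcal S$. Let $\mathcal S^{(m)}$ be $\mathcal S$ with $\mathcal S_m$ replaced by $\mathcal S'_m$, and let $x^{(m)}$ minimize $\Psi_{\mathcal S^{(m)}}$. Put

$$q_m=\|\nabla F_{\mathcal S_m}(x^\circ)\|,\qquad q'_m=\|\nabla F_{\mathcal S'_m}(x^\circ)\|.$$

By Assumption 3, Step 1 and Lemma 2, their root mean squares over $\mathcal R$ are at most $2\zeta$ and $5\zeta$. Only one envelope changes between $\mathcal S$ and $\mathcal S^{(m)}$, so

$$\|\nabla\Psi_{\mathcal S^{(m)}}(x^\circ)\|\le\frac{\min\{2\tau,\ q_m+q'_m\}}R\le\frac\tau4.$$

Lemma 3, applied to $\mathcal S^{(m)}$, yields $\|x^\circ-x^{(m)}\|\le2(q_m+q'_m)/(\mu R)$. Exchanging $\mathcal S_m$ with $\mathcal S_m'$, and then using convexity and Cauchy–Schwarz,

$$\begin{aligned}
\mathbb E[F(x^\circ)-F_{\mathcal S}(x^\circ)]&=\frac1R\sum_{m\in\mathcal R}\mathbb E[F_{\mathcal S'_m}(x^\circ)-F_{\mathcal S'_m}(x^{(m)})]\\
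&\le\frac1R\sum_{m\in\mathcal R}\mathbb E\,\frac{2q'_m(q_m+q'_m)}{\mu R}\le\frac{70\zeta^2}{\mu R}\le\frac\varepsilon8.
\end{aligned}\tag{12}$$

The last step uses $1/R\le2\delta$. By (1), it follows that $\mathbb EF(x^\circ)-\min F\le\varepsilon/4$.

**Step 3: The cost of the displacement.** Smoothness gives $\|\nabla F(x^\circ)\|^2\le2L(F(x^\circ)-\min F)$. With (11),

$$F(\hat x_n)-\min F\le F(x^\circ)-\min F+\|\nabla F(x^\circ)\|\ell+\tfrac L2\ell^2\le2(F(x^\circ)-\min F)+L\ell^2.$$

Hence $\mathrm{exc}_n\le\varepsilon/2+L\ell^2$.

On the other hand, $F-F_{\mathcal S}$ is $3\zeta$-Lipschitz by Lemma 2. So (11) and (12) give $\mathrm{gen}_n\le\varepsilon/8+3\zeta\ell$, and (1) gives $\mathrm{exc}_n\le\varepsilon+3\zeta\ell$. Taking the better of the two bounds completes the proof. ∎

### C. Combining the Bounds

**The floor.** We recall the argument of [4]. Take $d=1$ and $f(x;a)=\mu x^2/2-ax$. Let $b$ agents hold only $a=\zeta/\sqrt\delta$, and let the others hold only $a=0$. The minimizer is $\sqrt\delta\,\zeta/\mu$ if the first $b$ agents are non-Byzantine, and $0$ if they are Byzantine. Assumption 3 holds in both cases, and the remaining agents cannot distinguish them. In one case, their error is at least $\delta\zeta^2/(8\mu)$.

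Now measure errors in units of $\zeta^2/\mu$. For $\varepsilon=e\zeta^2/\mu$, the quantity $\Gamma(r)$ equals $g(e)$ in these units. The function $g$ is decreasing, and $g(e_*)=e_*\ge\delta$. For small $\delta_0$, we have $e_*\le10^{-4}$.

**Lower bound in (3).** If $\delta\le e\le e_*$ and $\mathrm{Opt}\le e$, Proposition 1 gives $\mathrm{Exc}\ge cg(e)$. For an arbitrary algorithm, either $\mathrm{Exc}>e_*$, or Proposition 1 applies at level $e_*$ and gives $\mathrm{Exc}\ge cg(e_*)=ce_*$.

**Upper bound in (3).** For $e\ge2560\delta$, apply Proposition 2 at level

$$e'=\min\{e,\ \max\{e_*,2560\delta\}\}.$$

Then $e'\le e$, $e'\lesssim e_*$ and $g(e')\le\max\{g(e),e_*\}$, as required.

**Generalization error.** By (1), $\mathrm{Gen}\ge\mathrm{Exc}-\mathrm{Opt}\ge cg(e)-e$. This is at least $cg(e)/2$ when $e\le ce_*/2$.

Conversely, let $x^*$ minimize $F$. In the original units, Lemma 2 gives

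$$\beta=\mathbb E[F_{\mathcal S}(x^*)-\min F_{\mathcal S}]\le\frac{\mathbb E\|\nabla F_{\mathcal S}(x^*)\|^2}{2\mu}\le\frac{2\delta\zeta^2}\mu.$$

By (1), Algorithm 1 then has $\mathrm{Gen}\lesssim g(e)\zeta^2/\mu$ for $C\delta\le e\le e_*$. ∎

## Appendix B. Proof of Theorem 2

The example for the floor in Appendix A, with $\mu=\sqrt\delta\,\zeta/D\le L$, belongs to the present class. It gives $\mathrm{Opt}\ge\sqrt\delta\,\zeta D/8$.

Let $\varepsilon=e\zeta D$. Whenever $\mu\asymp\varepsilon/D^2$, we have

$$r\asymp\delta D/e^2,\qquad\Gamma(r)\asymp g(e)\,\zeta D.$$

**Lower bound.** Let $\sqrt\delta\le e\le1/3500$ and take $\mu=1225\varepsilon/D^2$. Then $\mu\varepsilon/\zeta^2=1225e^2\in[\delta,10^{-4}]$ and $2\mu\le\zeta/D\le L$. Proposition 1 applies, and its instances have minimizers of norm at most $35\sqrt{\varepsilon/\mu}=D$. Hence $\min\{\mathrm{Opt},\mathrm{Exc}\}\le e\zeta D$ implies $\mathrm{Exc}\ge cg(e)\zeta D$.

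**Upper bound.** Let $51\sqrt\delta\le e\le1$ and take $\mu=\varepsilon/D^2\le L$. Add $\frac\mu2\|x\|^2$ to every loss. The new losses are $\mu$-strongly convex and $2L$-smooth, with the same heterogeneity. Since $\mu\varepsilon/\zeta^2=e^2\in[2560\delta,1]$, Proposition 2 applies. Removing the regularizer increases the optimization error and the excess risk by at most $\mu D^2/2=\varepsilon/2$. Thus

$$\mathrm{Opt}\le e\zeta D,\qquad\mathrm{Exc}\lesssim(e+g(e))\,\zeta D.$$

Here $g$ is decreasing and $g(e_*)=e_*\in[\sqrt\delta,\delta^{1/3}]$, so $e_*\le1/3500$ for small $\delta_0$. For a minimizer $x^*$ of $F$ with $\|x^*\|\le D$, convexity and Lemma 2 give

$$\beta\le2D\,\mathbb E\|\nabla F_{\mathcal S}(x^*)\|\le4\sqrt\delta\,\zeta D.$$

The argument of Appendix A-C, with unit $\zeta D$ and with $51\sqrt\delta$ in place of $2560\delta$, now proves (4) and the statement on $\mathrm{Gen}$. ∎

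## Appendix C. Proof of Theorem 3

The upper bound follows from $\|\nabla F\|\le\|\nabla F_{\mathcal S}\|+3\zeta$, by Lemma 2.

For the lower bound, take $\varepsilon=\Delta/613$ and $\mu=\Lambda\delta\zeta^2/\varepsilon$. Then $\mu\varepsilon/\zeta^2=\Lambda\delta\in[\delta,10^{-4}]$ and $2\mu\le\zeta^2/\Delta\le L$. The family of Proposition 1 therefore lies in the present class. Moreover,

$$r=\frac1\Lambda\sqrt{\frac\varepsilon\mu},\qquad Lr=\frac{L\Delta}{613\,\zeta\sqrt{\Lambda^3\delta}}\ge\frac\zeta7,$$

so $\Gamma(r)\ge\zeta r/7$.

On this family, strong convexity and the hypothesis give $\mathrm{opt}_N\le\Lambda\delta\zeta^2/(2\mu)=\varepsilon/2$. Hence $\mathrm{exc}_N\ge c\zeta r$ on some instance. On that instance, let $x^*$ and $x^*_{\mathcal S}$ minimize $F$ and $F_{\mathcal S}$. We have $\mathbb E\|\hat x_N-x^*_{\mathcal S}\|^2\le\varepsilon/\mu$ and $\|x^*_{\mathcal S}-x^*\|\le70\sqrt{\varepsilon/\mu}$. By convexity and Cauchy–Schwarz,

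$$c\zeta r\le\mathbb E\langle\nabla F(\hat x_N),\hat x_N-x^*\rangle\le71\Lambda r\,\big(\mathbb E\|\nabla F(\hat x_N)\|^2\big)^{1/2}.$$

Rearranging completes the proof. ∎

## Appendix D. Useful Lemmas and Their Proofs

*Proof of Lemma 1.* The coordinates are independent, so it suffices to treat $d=1$. The signs $y_i$ are determined by the ranks of $u_0,\dots,u_K$. The ranks are independent of the order statistics, whose sum has mean zero.

Suppose that exactly $k$ of the $u_i$ exceed $u_0$. Then $Y=2k-K$, and $u_0$ is the $(K+1-k)$-th smallest of $K+1$ uniform points in $[-1,1]$. Given the ranks, its mean is

$$-1+\frac{2(K+1-k)}{K+2}=-\frac Y{K+2}.$$

The conditional mean of $\sum_{i\ge1}u_i$ is therefore $Y/(K+2)$. Finally, $k$ is uniform on $\{0,\dots,K\}$, so $\mathbb EY^2=K(K+2)/3$. ∎

**Lemma 2.** Under Assumptions 2–3 with $R\ge2$, for all possible datasets $\mathcal S,\mathcal S'$ and every $x$,

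$$\frac1R\sum_{n\in\mathcal R}\|\nabla F_{\mathcal S_n}(x)-\nabla F_{\mathcal S'_n}(x)\|^2\le9\zeta^2,\qquad\|\nabla F_{\mathcal S}(x)-\nabla F(x)\|\le3\zeta.$$

For fixed $x$, we also have $\mathbb E\|\nabla F_{\mathcal S}(x)-\nabla F(x)\|^2\le2\zeta^2/R$.

*Proof.* Let $G_n$, $n\in\mathcal R$, be independent random vectors with average $\bar G$. Then

$$\mathbb E\,\frac1R\sum_n\|G_n-\bar G\|^2\ge\Big(1-\frac1R\Big)\frac1R\sum_n\mathbb E\|G_n-\mathbb EG_n\|^2.$$

If the $G_n$ are local gradients at $x$ for independently chosen datasets, the left side is at most $\zeta^2$. Their average variance is then at most $2\zeta^2$. Drawing the datasets from the $\mathcal D_n$ gives the last claim.

Choosing between $\mathcal S_n$ and $\mathcal S'_n$ by a fair coin makes each variance one quarter of the squared difference. This gives the first claim. Averaging over $n$ and over $\mathcal S'$ gives the second. ∎

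**Lemma 3.** Let the losses be $\mu$-strongly convex, let Assumptions 2–3 hold, and let $\tau\ge16\zeta$.

1. Each $\psi_n$ is convex, $L$-smooth and coercive, with $\|\nabla\psi_n\|\le\min\{\tau,\|\nabla F_{\mathcal S_n}\|\}$.
2. If $\|\nabla\Psi_{\mathcal S}(x)\|\le\tau/4$, then $\|\nabla F_{\mathcal S}(x)-\nabla\Psi_{\mathcal S}(x)\|\le8\zeta^2/\tau$.
3. The function $\Psi_{\mathcal S}$ has a unique minimizer $x^\circ$, and every $x$ as in item 2 satisfies $\|x-x^\circ\|\le2\|\nabla\Psi_{\mathcal S}(x)\|/\mu$.

*Proof.* The conjugate of the infimal convolution (2) is the conjugate $F_{\mathcal S_n}^*$ restricted to the ball of radius $\tau$. It is $1/L$-strongly convex. Hence $\psi_n$ is convex and $L$-smooth, with

$$\nabla\psi_n(x)=\arg\max_{\|p\|\le\tau}\{\langle p,x\rangle-F^*_{\mathcal S_n}(p)\}.$$

In particular, $\nabla\psi_n(x)=\nabla F_{\mathcal S_n}(x)$ whenever the latter has norm at most $\tau$. Otherwise, we call agent $n$ *clipped* at $x$. Since $F_{\mathcal S_n}(y)-\tau\|y\|$ is bounded below, so is $\psi_n(x)-\tau\|x\|$. This proves item 1.

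Consider a point $y$ with $\|\nabla F_{\mathcal S}(y)\|\le\tau/2$, and put $h_n=\|\nabla F_{\mathcal S_n}(y)-\nabla F_{\mathcal S}(y)\|$. A clipped agent has $h_n>\tau/2$, so at most a fraction $4\zeta^2/\tau^2\le1/4$ of $\mathcal R$ is clipped at $y$. For such an agent,

$$\|\nabla\psi_n(y)-\nabla F_{\mathcal S_n}(y)\|\le\tfrac32\tau+h_n\le4h_n\le8h_n^2/\tau.$$

Therefore

$$\|\nabla\Psi_{\mathcal S}(y)-\nabla F_{\mathcal S}(y)\|\le8\zeta^2/\tau\le\tau/32.\tag{13}$$

We claim that $\|\nabla\Psi_{\mathcal S}(x)\|\le\tau/4$ implies $\|\nabla F_{\mathcal S}(x)\|\le\tau/2$. If not, the minimizer $y$ of $F_{\mathcal S}(y)+\frac\tau2\|x-y\|$ differs from $x$. It then satisfies $\nabla F_{\mathcal S}(y)=\frac\tau2\nu$, where $\nu=\mathrm{sgn}(x-y)$. Monotonicity of $\nabla\Psi_{\mathcal S}$ and (13) give

$$\langle\nabla\Psi_{\mathcal S}(x),\nu\rangle\ge\langle\nabla\Psi_{\mathcal S}(y),\nu\rangle\ge\frac\tau2-\frac\tau{32}>\frac\tau4,$$

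a contradiction. The claim and (13) prove item 2.

A minimizer $x^\circ$ exists by coercivity. By the claim, at least half of $\mathcal R$ is unclipped at both $x$ and $x^\circ$. Using strong convexity for these agents and monotonicity for the others,

$$\langle\nabla\Psi_{\mathcal S}(x),x-x^\circ\rangle\ge\frac\mu2\|x-x^\circ\|^2.$$

This proves item 3. ∎

**Lemma 4.** Under the conditions of Lemma 3 and Assumption 1, with $\delta\le1/16$, every $n\in\mathcal R$ in Algorithm 1 outputs within $1+L\|x^\circ\|/(300\delta^3\tau)$ windows, and $\|\nabla\Psi_{\mathcal S}(\hat x_n)\|\le80\delta\tau$.

*Proof.* Let $\bar x^k$ be the average of the non-Byzantine models, and let $H^k=\sum_{n\in\mathcal R}\|x_n^k-\bar x^k\|^2$. The update direction of agent $n$ has norm at most $17\tau$ and equals

$$\eta_n^k+\frac{16\tau}N\sum_{m\in\mathcal R}\mathrm{sgn}(x_n^k-x_m^k).$$

Here $\eta_n^k$ collects the gradient and the Byzantine terms. It satisfies $\|\eta_n^k-\nabla\psi_n(x_n^k)\|\le16\delta\tau$, and hence $\|\eta_n^k\|\le2\tau$.

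**Consensus.** With all sums over $\mathcal R$,

$$\sum_n\Big\langle x_n^k-\bar x^k,\sum_m\mathrm{sgn}(x_n^k-x_m^k)\Big\rangle=\frac12\sum_{n,m}\|x_n^k-x_m^k\|\ge\frac R2\sum_n\|x_n^k-\bar x^k\|.$$

Since $R\ge N/2$ and $\sum_n\|x_n^k-\bar x^k\|\ge\sqrt{H^k}$,

$$H^{k+1}\le\sum_n\|x_n^{k+1}-\bar x^k\|^2\le H^k-4\alpha\tau\sqrt{H^k}+289\alpha^2\tau^2N.$$

If $\sqrt{H^k}\ge73\alpha\tau N$, then $H^{k+1}\le H^k$. Otherwise $H^{k+1}\le(75\alpha\tau N)^2$. As $H^0=0$, we obtain

$$\|x_n^k-\bar x^k\|\le\omega:=75\alpha\tau N\quad\text{for all }n\in\mathcal R\text{ and all }k.$$

The choices of $t$ and $Q$ give $L\omega\le\omega/t\le\frac34\delta\tau$.

**Accuracy.** Fix a window starting at $k$. Put

$$\bar w=\frac{\bar x^k-\bar x^{k+Q}}t,\qquad w_n=\frac{x_n^k-x_n^{k+Q}}t,\qquad G=\nabla\Psi_{\mathcal S}(\bar x^k).$$

The non-Byzantine sign terms cancel in the average, so $\bar x^{j+1}=\bar x^j-\frac\alpha R\sum_n\eta_n^j$. During the window, the average moves by at most $2\tau t$, which changes $\nabla\Psi_{\mathcal S}$ by at most $2\tau tL=\delta\tau$. Hence

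$$\|\bar w-G\|\le17\delta\tau+L\omega,\qquad\|w_n-\bar w\|\le\frac{2\omega}t,\qquad\|\nabla\Psi_{\mathcal S}(x_n^k)-G\|\le L\omega.$$

These three bounds sum to at most $20\delta\tau$. The output test is $\|w_n\|\le60\delta\tau$, so it implies $\|\nabla\Psi_{\mathcal S}(x_n^k)\|\le80\delta\tau$.

**Termination.** If the test fails, then $\|G\|>40\delta\tau$. Since $Lt\le1$, smoothness gives

$$\Psi_{\mathcal S}(\bar x^{k+Q})-\Psi_{\mathcal S}(\bar x^k)\le-\frac t2\big(\|G\|^2-\|\bar w-G\|^2\big)\le-\frac{300\delta^3\tau^2}L.$$

Finally, $\Psi_{\mathcal S}$ is $\tau$-Lipschitz, so $\Psi_{\mathcal S}(0)-\min\Psi_{\mathcal S}\le\tau\|x^\circ\|$. At most $L\|x^\circ\|/(300\delta^3\tau)$ windows can therefore precede the first successful test. ∎
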